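\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Truncation in High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In truncated linear regression, a sample $(A_i,y_i)$ with $y_i=A_ix^*+\eta_i$ is seen only when $y_i$ lands in a set $S\subseteq\RR$. For Gaussian covariates and noise, Daskalakis, Rohatgi and Zampetakis showed that a $k$-sparse $x^*\in\RR^n$ can be recovered efficiently at the untruncated rate, provided that the probability $\alpha$ of surviving truncation is a constant. We treat every $\alpha$. For $k\le\sqrt n$, we prove that the minimax number of samples for $\ell_2$ error $\eps\le1$ is
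\[
\Theta\left(\frac1{\alpha^2\eps^2}+\frac{k\log n}{\eps^2}\min\Big\{\frac1{\alpha^2},\frac1{\eps^2}\Big\}\right).
\]
We give a polynomial-time algorithm that attains this bound with $\min\{1/\alpha^2,k/\eps^2\}$ in place of the minimum. Under the planted clique conjecture, that algorithm is optimal up to $O(\log^2n)$ when $\eps$ is polynomially small and $n^{\Omega(1)}\le k\le n^{1/2-\Omega(1)}$. Hence truncation to a single known interval opens a $k$-versus-$k^2$ gap between statistical and efficient recovery in isotropic Gaussian regression. The algorithms need no knowledge of $S$ and no bound on $\norm{x^*}$. For adversarial noise, we recover $x^*$ efficiently from $O(k^2\log(n/\alpha))$ measurements, even if an adversary decides which $\alpha$ fraction of the measurements survives.
\end{abstract}

\section{Introduction}

In sparse linear regression we observe $m$ pairs $(A_i,y_i)$ with $y_i=A_ix^*+\eta_i$, and we want to estimate a vector $x^*\in\RR^n$ that has at most $k$ nonzero entries. When the $A_i$ and $\eta_i$ are standard Gaussian, $\Theta(k\log n/\eps^2)$ samples are necessary and sufficient for $\ell_2$ error $\eps\le 1$ (for $k\le\sqrt n$). The LASSO attains this bound in polynomial time \cite{Wai}, so efficiency costs at most a constant factor.

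Real samples are often \emph{truncated}: a pair is recorded only if $y_i$ lies in a set $S$. Surveys enroll households according to income, and sensors discard readings outside their range. The resulting bias has been studied for decades \cite{Tob,HW,Gol}. Efficient estimators were first obtained in low dimensions by Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ}. Daskalakis, Rohatgi and Zampetakis \cite{DRZ} then handled the sparse case, and obtained the untruncated rate $O(\sqrt{k\log n/m})$. Later work, in low dimensions, allows an unknown noise variance \cite{DSYZ} or an unknown set $S$ \cite{LMZ,KMKC}.

These results rest on a lower bound $\alpha$ for the probability that a sample survives, and they deteriorate as $\alpha\to0$. In \cite{DRZ}, $\alpha$ is a constant that is absorbed into the $O(\cdot)$. But $\alpha$ is the parameter that measures how severe the truncation is. This leaves two basic questions open. How many samples does truncation cost? And can it make regression computationally harder? Statistical query lower bounds are known for estimating a Gaussian truncated to an unknown high-dimensional set \cite{DKPZ}. We know of no computational lower bound for regression with a truncated response.

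\paragraph{Our contribution.}
We answer both questions in the model of \cite{DRZ}. Up to logarithmic factors, the number of samples needed for error $\eps$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $\alpha\ge\eps$ & $\eps\ge\alpha\ge\eps/\sqrt k$ & $\eps/\sqrt k\ge\alpha\ge\eps/k$ & $\eps/k\ge\alpha$\\ \hline
any estimator & $k/(\alpha\eps)^2$ & $k/\eps^4$ & $1/(\alpha\eps)^2$ & $1/(\alpha\eps)^2$\\
polynomial time & $k/(\alpha\eps)^2$ & $k/(\alpha\eps)^2$ & $k^2/\eps^4$ & $1/(\alpha\eps)^2$
\end{tabular}
\end{center}
The first row and all upper bounds are unconditional. The lower bounds in the second row follow from the planted clique conjecture when $\eps$ is polynomially small. For larger $\eps$ we do not have a reduction from planted clique, and we use a conjecture about sparse PCA from \cite{BDT}. The gap opens at $\alpha=\eps$, reaches a factor of $k$ at $\alpha=\eps/\sqrt k$, and closes at $\alpha=\eps/k$.

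The upper bounds show that the survival assumption matters much less than one might expect. The line spanned by $x^*$ can be found from a number of samples that does not depend on $\alpha$ at all. The assumption is needed only for one scalar, the position of $x^*$ on that line. If $S$ is a half-line, it is not needed even for that.

The paper \cite{DRZ} also treats adversarial noise, again for constant $\alpha$. In that setting we give an efficient decoder whose number of measurements grows only logarithmically in $1/\alpha$. Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the formal statements.

\subsection{Overview of proofs and techniques}

The estimator of \cite{DRZ} maximizes a regularized likelihood of $y$ given $A$. When $S$ is a short interval, $y$ is almost constant and this likelihood is almost flat. We work with the law of $A$ given $y$, as in inverse regression \cite{Li}. Truncation does not change that law. For $\norm{x^*}\approx\eps$ it carries two signals. Its mean is shifted along $x^*$, by as little as $\alpha\eps$. Its variance along $x^*$ is reduced by about $\eps^2$, whatever $S$ is. The proof has four steps.

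\begin{enumerate}
\item \textbf{Using the mean.} With Gaussian covariates, least squares ignores truncation and still points along $x^*$ \cite{Gol}, and the LASSO behaves similarly in single-index models \cite{PV}. We prove a version of this for the square-root LASSO \cite{BCW} that has the right dependence on $\alpha$ and is uniform in $\norm{x^*}$. The difficulty is that the truncated design can be nearly singular along $x^*$.

\item \textbf{Using the variance.} After $y$ is projected out, any covariate in the support of $x^*$ behaves exactly like the response of a new truncated regression. The best one corresponds to a survival probability of order at least $\eps/\sqrt k$, regardless of $\alpha$. So the first step applies again. Regressing one coordinate on the others is a known device for graphical models and sparse PCA \cite{MB,BPP,BDT,KKMR24}. Searching over $d$ coordinates at once, as in \cite{DKWB}, trades time for samples.

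\item \textbf{Finding the scalar.} A closed-form estimator combines a slope with a residual variance. It is accurate for every $\norm{x^*}$ and does not use $S$.

\item \textbf{Hardness.} Read in the other direction, the identity of the second step turns Gaussian vectors with a sparse direction of low variance into truncated regression samples, responses included. We generate such vectors from a planted clique instance. Reductions from planted clique to sparse PCA go back to \cite{BR}. Brennan and Bresler \cite{BB} first reached a low-variance direction, from a variant of planted clique and in a restricted range of parameters. We give a self-contained reduction for the range we need.
\end{enumerate}

A similar competition between first and second moments was found by Yi et al.\ \cite{YWYCL}, who study testing in Gaussian mixtures with noisy labels and prove statistical query lower bounds.

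\section{The truncated regression model and hardness assumptions}\label{sec:model}

\paragraph{Notation.}
The letters $c,C$, with or without decorations, denote positive absolute constants. In particular they never depend on $\alpha$. We assume that $n$ exceeds an absolute constant. We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\dist(x,u)$ for the distance from $x$ to $\spn(u)$. A \emph{Gaussian matrix} has independent $N(0,1)$ entries. We often use the following fact \cite{DS}: for $m\ge d$, with probability at least $1-2e^{-t^2/2}$,
\begin{equation}\label{eq:sv}
\text{all singular values of an $m\times d$ Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$.}
\end{equation}
Algorithms use real arithmetic, can draw Gaussian and uniform variables, and solve second-order cone programs in polynomial time. We do not track numerical precision.

\subsection{Model}

Let $x^*\in\RR^n$ be $k$-sparse and let $S\subseteq\RR$ have positive Lebesgue measure. A \emph{truncated sample} is obtained by drawing $A_i\sim N(0,I_n)$ and $\eta_i\sim N(0,1)$ independently, setting $y_i=A_ix^*+\eta_i$, and repeating until $y_i\in S$. Only the final pair $(A_i,y_i)$ is revealed.

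\begin{assumption}[Survival probability]\label{as:survival}
A single draw satisfies $y_i\in S$ with probability at least $\alpha$. The number $\alpha\in(0,1]$ may be arbitrarily small.
\end{assumption}

All our lower bounds use one kind of set. Let $q_\alpha$ satisfy $\Pr[|N(0,1)|\le q_\alpha]=\alpha$, and put
\[
S_{\alpha,\rho}=\big\{y:\ |y|\le q_\alpha\sqrt{1+\rho^2}\big\}.
\]
This interval has survival probability exactly $\alpha$ when $\norm{x^*}=\rho$. If $\alpha\le1/2$, the normal density exceeds $1/4$ on $[-q_\alpha,q_\alpha]$, so $q_\alpha\le2\alpha$.

\subsection{Hardness assumptions}

\begin{assumption}[Planted clique]\label{as:pc}
Fix $\gamma>0$. Plant a clique on $\kappa$ uniformly random vertices of $G(N,1/2)$, where $N=\lceil\kappa^{2+\gamma}\rceil$. Every randomized polynomial-time algorithm finds a $\kappa$-clique with probability less than $1/2$, for all large $\kappa$.
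\end{assumption}

The next assumption is used only for Theorem~\ref{thm:strong} and its corollary. It is a special case of the hardness assumption of Buhai, Ding and Tiegel \cite{BDT}, who support it with low-degree and statistical query lower bounds. See also \cite{KKMR24}.

\begin{assumption}[Negative-spike sparse PCA]\label{as:spca}
Fix $\gamma>0$, let $n=k^2$, and let $k^{-1/2}\le b\le\poly(k)$. Let $\tilde x=(b,x)\in\RR^{1+n}$, where $x$ is uniform among vectors with $k$ entries $\pm b$ and all other entries zero. No polynomial-time algorithm distinguishes $k^{2-\gamma}$ samples of $N(0,(I+\tilde x\tilde x^T)^{-1})$ from as many samples of $N(0,I)$ with probability $1-o(1)$.
\end{assumption}

In statements about hardness, all parameters are efficiently computable functions of $k$, and $k\to\infty$.

\section{Statistical and computational limits of recovery}\label{sec:results}

\subsection{Gaussian noise}

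For an integer $1\le d\le k$, define
\[
m_d=\frac1{\alpha^2\eps^2}+\frac{k\log n}{\eps^2}\min\Big\{\frac1{\alpha^2},\frac{k}{d\,\eps^2}\Big\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumption~\ref{as:survival} holds, and let $\eps\in(0,1]$ and $1\le d\le k$. There is an algorithm that, given $k,d,\alpha,\eps$ and $O(m_d)$ truncated samples, outputs $\hat x$ with $\norm{\hat x-x^*}\le\eps$ with probability at least $9/10$. It runs in time $n^{O(d)}\poly(m_d)$ and does not use $S$.
\end{theorem}

For constant $\alpha$ and $d=1$ this gives the rate of \cite{DRZ}. For one-sided truncation the same rate holds however few samples survive.

\begin{corollary}\label{cor:half}
If $S$ is any half-line, then $O(k\log n/\eps^2)$ samples suffice for error $\eps\le 1$ in polynomial time.
\end{corollary}

Both ends of the trade-off in Theorem~\ref{thm:upper} are optimal. The choice $d=k$ is minimax.

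\begin{theorem}[Statistical lower bound]\label{thm:stat}
Let $k\le\sqrt n$, $\alpha,\eps\in(0,1]$ and $S=S_{\alpha,2\eps}$. Any estimator that has error at most $\eps$ with probability at least $2/3$ for every $k$-sparse $x^*$ of norm $2\eps$ uses at least $c\,m_k$ samples.
\end{theorem}

The choice $d=1$ is the best possible in polynomial time.

\begin{theorem}[Computational lower bound]\label{thm:comp}
Suppose that Assumption~\ref{as:pc} holds, and fix $\gamma>0$. Let $n^\gamma\le k\le n^{1/2-\gamma}$, $n^{-1/\gamma}\le\eps\le n^{-\gamma}$, $\alpha\le1/2$ and $S=S_{\alpha,10\eps}$. If
\[
m\le\frac{c}{\log n}\cdot\frac k{\eps^2}\min\Big\{\frac1{\alpha^2},\frac k{\eps^2}\Big\},
\]
then no $\poly(n)$-time algorithm with $m$ samples has error at most $\eps$ with probability at least $2/3$ for every $k$-sparse $x^*$ of norm $10\eps$.
\end{theorem}

Together, Theorems~\ref{thm:stat} and~\ref{thm:comp} show that efficient algorithms need $\Omega(m_1/\log^2n)$ samples in this range, for every $\alpha$. Both lower bounds hold when $S$ and $\norm{x^*}$ are known.

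The hard signals in Theorem~\ref{thm:comp} are weak. A saturating sensor faces a strong signal, and there the same barrier follows from Assumption~\ref{as:spca}.

\begin{theorem}[Strong signals]\label{thm:strong}
Suppose that Assumption~\ref{as:spca} holds, and fix $\gamma\in(0,1)$. Let $n=k^2$, $1\le\rho\le\poly(k)$, $\alpha\le1/2$ and $S=S_{\alpha,\rho}$. If $m\le k^{-\gamma}\min\{k/\alpha^2,k^2\}$, then no polynomial-time algorithm with $m$ samples has error at most $\rho/2$ with probability at least $2/3$ for every $k$-sparse $x^*$ of norm $\rho$.
\end{theorem}

With $\rho=2$, this and Theorem~\ref{thm:stat} show that $m_1$ is optimal up to a factor $k^{o(1)}$ also when $k^{-o(1)}\le\eps\le1$.

\subsection{Adversarial noise}

When the noise is adversarial it can influence which samples survive, so we allow the selection itself to be arbitrary. Call a random $m\times n$ matrix $A$ \emph{$\alpha$-selected} if, for a Gaussian matrix $G$ and every measurable set $\mathcal E$,
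\begin{equation}\label{eq:selected}
\Pr[A\in\mathcal E]\le(e/\alpha)^m\Pr[G\in\mathcal E].
\end{equation}
This holds if the rows are independent Gaussian vectors, each conditioned on an event of probability at least $\alpha$. It also holds if an adversary inspects $\lfloor m/\alpha\rfloor$ Gaussian rows and deletes all but $m$, since there are at most $(e/\alpha)^m$ ways to do so. For constant $\alpha$, such matrices keep a restricted isometry property and $\ell_1$ minimization succeeds \cite{DLBB,VX,DRZ}. For small $\alpha$ the isometry constants degenerate.

\begin{theorem}\label{thm:adv}
Let $A$ be $\alpha$-selected, with $m\ge Ck^2\log(n/\alpha)$. There is a polynomial-time algorithm for which the following holds with probability at least $1-2e^{-m/20}$. For every $k$-sparse $x^*$, every $\eps\ge0$ and every $y$ with $\norm{Ax^*-y}\le\eps$, the output $\hat x$ on input $(A,y,k,\eps)$ satisfies
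\[
\norm{A(\hat x-x^*)}\le C\eps\qquad\text{and}\qquad\norm{\hat x-x^*}\le\frac{C\eps}{\alpha^{1.1}\sqrt m}.
\]
In particular, recovery is exact when there is no noise.
\end{theorem}

A factor $1/\alpha$ in the last bound is unavoidable, because selection can shrink a column of $A$ to norm $O(\alpha\sqrt m)$. The factor $k^2$ also appears to be necessary.

\begin{corollary}\label{cor:adv}
Under Assumption~\ref{as:spca}, Theorem~\ref{thm:adv} becomes false if $k^2$ is replaced by $k^{2-\gamma}$ for any fixed $\gamma>0$.
\end{corollary}

\section{The estimation algorithm}\label{sec:alg}

We describe the algorithm of Theorem~\ref{thm:upper}. The decoder of Theorem~\ref{thm:adv} is in Appendix~\ref{app:adv}. The only convex program used is the square-root LASSO,
\begin{equation}\label{eq:lasso}
\hat\beta(A,y)\in\argmin_\beta\ \norm{y-A\beta}+\lambda\norm\beta_1,\qquad\lambda=4\sqrt{\log n}.
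\end{equation}
Multiplying $y$ by a nonzero scalar multiplies the minimizers by that scalar, so their spans do not change.

Let $\mathcal P_d=\{q/\norm q:\ q\in\mathbb Z^n,\ 0<\norm q_1\le2d\}$, a set of at most $(2n+1)^{2d}$ unit vectors. For $p\in\mathcal P_d$, let the columns of $W_p$ be an orthonormal basis of $p^\perp$ that contains all coordinate vectors outside $\supp(p)$. Then $W_p^Tx^*$ is $3k$-sparse.

Put $m=\lceil C_0m_d\rceil$ for a large constant $C_0$. Each step below uses fresh samples.

\begin{enumerate}
\item \textbf{Direction, if $1/\alpha^2\le k/(d\eps^2)$.} Take $m$ samples $(A,y)$. Let $u$ be a unit vector whose span contains $\hat\beta(A,y)$.

\item \textbf{Direction, otherwise.} Take $m+1$ samples $(A,y)$ and set $B=OA$, where $O$ has $m$ orthonormal rows orthogonal to $y$. For each $p\in\mathcal P_d$ compute
\[
V_p=\spn\big(p,\ W_p\,\hat\beta(BW_p,Bp)\big).
\]
Form a second matrix $B'$ in the same way from new samples. Let $u$ minimize $\norm{B'u}$ over unit vectors in $\bigcup_pV_p$. For each $p$ this is an eigenvalue problem of size at most two.

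\item \textbf{Scalar.} Take $m$ samples $(A,y)$ and output
\begin{equation}\label{eq:scalar}
\hat x=\frac{\hat b}{\hat b^2+\hat s^2}\,u,\qquad\text{where}\quad\hat b=\frac{\ip{Au}y}{\norm y^2},\quad\hat s=\frac{\norm{Au-\hat by}^2}{m-1}.
\end{equation}
\end{enumerate}

\section{Proofs of the main results}\label{sec:proofs}

This section states the main lemmas and derives Theorems~\ref{thm:upper} and~\ref{thm:comp} from them. The remaining proofs are in the appendices.

For $x\in\RR^n$ let $\tau_x=\sqrt{1+\norm x^2}$ and $\Sigma_x=(I+xx^T)^{-1}=I-xx^T/\tau_x^2$. For a fixed $y\in\RR^m$, let $\LL(x,y)$ be the law of
\[
yx^T/\tau_x^2+G\,\Sigma_x^{1/2},\qquad G\text{ a Gaussian matrix.}
\]
Both the algorithm and the reductions rest on the following identities.

\begin{lemma}\label{lem:id}
\begin{enumerate}[label=(\alph*)]
\item In a truncated sample, $y_i$ is $N(0,\tau_{x^*}^2)$ conditioned on $S$. Given $y$, the matrix $A$ has law $\LL(x^*,y)$.
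\item If $A\sim\LL(x,y)$ and $O$ is a fixed matrix with orthonormal rows, then $OA\sim\LL(x,Oy)$.
\item Let $B\sim\LL(x,0)$ and let $[\,p\ \ W\,]$ be an orthogonal matrix with first column $p$. The entries of $Bp$ are independent $N(0,\tau_{W^Tx}^2/\tau_x^2)$. Given $Bp$, the matrix $BW$ has law $\LL(W^Tx,\,-\ip xp\,Bp)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Completing the square shows that row $i$ of $\LL(x,y)$ has density proportional to
\begin{equation}\label{eq:density}
a\mapsto\exp\big(-\tfrac12\norm a^2-\tfrac12(y_i-\ip ax)^2\big).
\end{equation}
The joint density of a truncated sample is proportional to \eqref{eq:density} times $\mathbf 1[y_i\in S]$, which gives (a). Part (b) holds because $OG$ is a Gaussian matrix. For (c), we have $p^T\Sigma_xp=(1+\norm{W^Tx}^2)/\tau_x^2$. Write a row of $B$ as $tp+Wa$. For fixed $t$, its density is proportional to $\exp(-\frac12\norm a^2-\frac12(t\ip xp+\ip a{W^Tx})^2)$. This is \eqref{eq:density} with parameter $W^Tx$ and response $-t\ip xp$.
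\end{proof}

\subsection{Recovery}

Say that $y\in\RR^m$ is \emph{$a$-spread for $x$} if $\norm y\ge a\,\tau_x\sqrt m$, where $0<a\le1$. This is the only property of the responses that the algorithm uses.

\begin{lemma}\label{lem:spread}
Under Assumption~\ref{as:survival}, $y$ is $(\alpha/4)$-spread for $x^*$ with probability $1-e^{-cm}$. If $S$ is a half-line, the same holds with $1/2$ in place of $\alpha$.
\end{lemma}

The next lemma is the main estimate. Its error does not grow with $\norm x$.

\begin{lemma}\label{lem:direction}
There are constants $c_1,C_1$ with the following property. Let $x$ be $3k$-sparse, of dimension $n$ or $n-1$. Let $y$ be $a$-spread for $x$ and let $A\sim\LL(x,y)$. If $\delta:=\sqrt{k\log n/m}\le c_1a$, then with probability $1-O(1/n)$ every minimizer in \eqref{eq:lasso} satisfies $\dist(x,\hat\beta)\le C_1\delta/a$.
\end{lemma}

The last two lemmas justify the choice among the subspaces $V_p$ and the formula \eqref{eq:scalar}.

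\begin{lemma}\label{lem:select}
Let $V_1,\dots,V_J$ be fixed subspaces of dimension one or two, let $B\sim\LL(x,0)$ have $m$ rows, and suppose $w:=3\sqrt{\log(Jn)/m}\le1/10$. With probability at least $1-2/n$, a unit vector $u\in\bigcup_jV_j$ minimizing $\norm{Bu}$ satisfies $\dist(x,u)^2\le2\min_j\dist(x,V_j)^2+5w$.
\end{lemma}

\begin{lemma}\label{lem:scalar}
Let $u$ be a fixed unit vector with $\dist(x,u)\le1$. Let $y$ be $a$-spread for $x$ with $a\sqrt m\ge86$, and let $A\sim\LL(x,y)$. With probability at least $0.99$, the estimate \eqref{eq:scalar} satisfies $\norm{\hat x-x}\le\frac32\dist(x,u)+86/(a\sqrt m)$.
\end{lemma}

Lemma~\ref{lem:direction} is proved in Appendix~\ref{app:direction}, and the other three in Appendix~\ref{app:other}.

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:half}]
Write $x=x^*$, $\rho=\norm x$ and $\delta=\sqrt{k\log n/m}$. Since $m\ge C_0k\log n$, all terms $e^{-cm}$ are $O(1/n)$. We first show that $\dist(x,u)\le\eps/3$ with probability $1-O(1/n)$.

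If Step 1 is used, then $\delta\le\alpha\eps/\sqrt{C_0}$. The claim follows from Lemmas~\ref{lem:id}(a), \ref{lem:spread} and~\ref{lem:direction} with $a=\alpha/4$.

If Step 2 is used, then $\delta\le\eps^2\sqrt{d/(C_0k)}$, and $B,B'$ are independent with law $\LL(x,0)$ by Lemma~\ref{lem:id}(a,b). We show that some $V_p$ is within $\eps/6$ of $x$. This is trivial if $\rho\le\eps/6$, so assume otherwise. Then $\rho/\tau_x\ge\eps/12$.

Let $x_T$ keep the $d$ largest entries of $x$ in absolute value, so that $\norm{x_T}^2\ge d\rho^2/k$. Round $\sqrt d\,x_T/\norm{x_T}$ to the nearest integer vector $q$. The rounding error has norm at most $\sqrt d/2$. Hence $q\ne0$, $\norm q_1\le 3d/2$, and $q$ makes an angle of at most $\pi/6$ with $x_T$. So $p=q/\norm q$ lies in $\mathcal P_d$ and $\ip xp^2\ge\frac34d\rho^2/k$.

Let $x'=W_p^Tx$ and $y'=-\ip xp Bp$. By Lemma~\ref{lem:id}(c), with probability $1-e^{-cm}$,
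\[
\norm{y'}\ge\frac{|\ip xp|}{2\tau_x}\,\tau_{x'}\sqrt m\ge a\,\tau_{x'}\sqrt m,\qquad a:=\frac\eps{30}\sqrt{\frac dk},
\]
and given $y'$ we have $BW_p\sim\LL(x',y')$. Now $\delta/a\le30\eps/\sqrt{C_0}$, and $y'$ is a nonzero multiple of $Bp$. Lemma~\ref{lem:direction} therefore gives
\[
\dist(x,V_p)=\dist\big(x',\hat\beta(BW_p,Bp)\big)\le\eps/6.
\]
Apply Lemma~\ref{lem:select} to $B'$. Here $w=O(\sqrt{d\log n/m})=O(\eps^2/\sqrt{C_0})$, so $\dist(x,u)^2\le\eps^2/18+5w\le\eps^2/9$. This case did not use Assumption~\ref{as:survival}.

Finally, apply Lemmas~\ref{lem:spread} and~\ref{lem:scalar} to the last batch. Since $m\ge C_0/(\alpha\eps)^2$, the error is at most $\eps/2+344\eps/\sqrt{C_0}\le\eps$. The total failure probability is $0.01+O(1/n)$. The algorithm solves at most $|\mathcal P_d|=n^{O(d)}$ convex programs. For the corollary, run it with $\alpha=1/2$ and $d=1$, and use the second part of Lemma~\ref{lem:spread}.
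\end{proof}

\subsection{Hardness}

Theorem~\ref{thm:stat} is proved in Appendix~\ref{app:stat}. Theorem~\ref{thm:comp} composes three randomized polynomial-time maps, which are constructed in Appendix~\ref{app:reductions}. None of the maps knows the hidden set or vector. The first combines standard tools \cite{MW,BBH18,BBH19}.

\begin{lemma}\label{lem:gauss}
Take a planted clique instance with $N$ vertices and clique $K$ of size $\kappa=o(\sqrt N)$. We can produce an injection $\pi:[N]\to[4N]$ and a $4N\times4N$ matrix $Y$ such that $(\pi(K),Y)$ is within total variation $o(1)$ of $(K',\mu vv^T+G)$. Here $K'$ is a uniform $\kappa$-subset of $[4N]$, $v=\mathbf 1_{K'}/\sqrt\kappa$, $\mu=\kappa/\sqrt{50\log(4N)}$, and $G$ is an independent Gaussian matrix.
\end{lemma}

The second turns a shift of the mean into a loss of variance.

\begin{lemma}\label{lem:spike}
Let $Y=\mu vv^T+G$ be $N'\times N'$, with $v$ a unit vector, $\mu>0$ known and $G$ a Gaussian matrix. Let $0<\theta\le1/2$ and $N'\le M\le\mu^2/(36\theta^2)$. From $Y$ we can produce $M$ independent samples of $N(0,I-\theta vv^T)$, up to total variation $2e^{-M/2}$.
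\end{lemma}

The third creates the responses. Its two conditions on $M$ give the two terms of the minimum in Theorem~\ref{thm:comp}.

\begin{lemma}\label{lem:embed}
Let $\tilde x=(b,x)$, where $b>0$ and $\rho=\norm x$ are known. Let $\alpha\le1/2$, and let $B\sim\LL(\tilde x,0)$ have
\[
M\ge\max\big\{m+1,\ 16\,m\,\alpha^2\tau_{\tilde x}^2/b^2\big\}
\]
rows. From $B$ we can produce $m$ truncated samples with parameter $x$ and set $S_{\alpha,\rho}$, up to total variation $e^{-cM}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose that such an algorithm exists. Take a planted clique instance with $\kappa=k+1$ and $N=\lceil\kappa^{2+\gamma}\rceil$. Since $k\le n^{1/2-\gamma}$, we have $4N\le n$ for large $k$. Apply Lemma~\ref{lem:gauss} and write $K'=\pi(K)$. Set
\[
b=10\eps/\sqrt k,\qquad\tilde x=b\mathbf 1_{K'},\qquad\theta=\frac{\kappa b^2}{1+\kappa b^2},\qquad M=\Big\lfloor\frac{\mu^2}{36\theta^2}\Big\rfloor.
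\]
Then $\Sigma_{\tilde x}=I-\theta vv^T$ and $50\eps^2\le\theta\le200\eps^2$. Hence $c'k^2/(\eps^4\log n)\le M\le\poly(n)$. Since $\eps\le n^{-\gamma}$ and $N=O(k^2n^{\gamma/2})$, we also have $M\ge4N$. So Lemma~\ref{lem:spike} yields $B\sim\LL(\tilde x,0)$ with $M$ rows.

The bound on $m$ gives $m\le ck^2/(\eps^4\log n)$. As $\tau_{\tilde x}^2\le2$, it also gives
\[
16m\alpha^2\tau_{\tilde x}^2/b^2\le m\alpha^2k/\eps^2\le ck^2/(\eps^4\log n).
\]
Thus Lemma~\ref{lem:embed} applies if $c\le c'/2$. For each $j\in[4N]$, apply its map with column $j$ as the first column. Append independent Gaussian columns to reach dimension $n$, and run the algorithm.

Consider the run with $j=\min K'$. Up to total variation $o(1)$, its input consists of $m$ truncated samples with $x^*=b\mathbf 1_{K'\setminus\{j\}}$, a $k$-sparse vector of norm $10\eps$. So $\norm{\hat x-x^*}\le\eps$ with probability at least $2/3-o(1)$. In that event, thresholding $\hat x$ at $b/2$ misclassifies at most $4\eps^2/b^2=k/25$ coordinates. Pulling back by $\pi$ gives a vertex set $T$ with $|T\triangle K|\le1+k/25$.

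With probability at least $1-Ne^{-\kappa/50}$, every vertex outside $K$ has at most $0.6\kappa$ neighbors in $K$. Then $K$ is exactly the set of vertices with at least $3\kappa/4$ neighbors in $T$. We compute this set for every $j$ and output one that is a $\kappa$-clique. This succeeds with probability at least $2/3-o(1)$, contradicting Assumption~\ref{as:pc}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BSV} A. Bandeira, K. Scheinberg, L. Vicente. On partial sparse recovery. arXiv:1304.2809.
\bibitem{BCW} A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 2011.
\bibitem{BR} Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem{BB} M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
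\bibitem{BBH18} M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{BBH19} M. Brennan, G. Bresler, W. Huleihel. Universality of computational lower bounds for submatrix detection. \emph{COLT}, 2019.
\bibitem{BPP} G. Bresler, S. M. Park, M. Persu. Sparse PCA from sparse linear regression. \emph{NeurIPS}, 2018.
\bibitem{BDT} R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}, 2024. arXiv:2402.14103.
\bibitem{Can} E. Cand\`es. The restricted isometry property and its implications for compressed sensing. \emph{C. R. Math.}, 2008.
\bibitem{DGTZ} C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Computationally and statistically efficient truncated regression. \emph{COLT}, 2019.
\bibitem{DRZ} C. Daskalakis, D. Rohatgi, M. Zampetakis. Truncated linear regression in high dimensions. \emph{NeurIPS}, 2020. arXiv:2007.14539.
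\bibitem{DSYZ} C. Daskalakis, P. Stefanou, R. Yao, M. Zampetakis. Efficient truncated linear regression with unknown noise variance. \emph{NeurIPS}, 2021.
\bibitem{DLBB} M. Davenport, J. Laska, P. Boufounos, R. Baraniuk. A simple proof that random matrices are democratic. Technical report, 2009.
\bibitem{DS} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{DKPZ} I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. \emph{COLT}, 2024.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.}, 2024.
\bibitem{Gol} A. Goldberger. Linear regression after selection. \emph{J. Econometrics}, 1981.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
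\bibitem{HW} J. Hausman, D. Wise. Social experimentation, truncated distributions, and efficient estimation. \emph{Econometrica}, 1977.
\bibitem{KKMR23} J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. \emph{NeurIPS}, 2023.
\bibitem{KKMR24} J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024. arXiv:2402.15409.
\bibitem{KMKC} A. Kouridakis, A. Mehrotra, A. Kalavasis, C. Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534.
\bibitem{LMZ} J. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. \emph{FOCS}, 2024.
\bibitem{Li} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{JASA}, 1991.
\bibitem{MW} Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 2015.
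\bibitem{MB} N. Meinshausen, P. B\"uhlmann. High-dimensional graphs and variable selection with the Lasso. \emph{Ann. Statist.}, 2006.
\bibitem{PV} Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{RWY} G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{JMLR}, 2010.
\bibitem{Tob} J. Tobin. Estimation of relationships for limited dependent variables. \emph{Econometrica}, 1958.
\bibitem{VX} V. Voroninski, Z. Xu. A strong restricted isometry property, with an application to phaseless compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 2016.
\bibitem{Wai} M. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem{YWYCL} X. Yi, Z. Wang, Z. Yang, C. Caramanis, H. Liu. More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. \emph{NeurIPS}, 2016.
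\end{thebibliography}

\appendix

\section{Bounding the error of the square-root LASSO}\label{app:direction}

In this section we prove Lemma~\ref{lem:direction}. We use Theorem 1 of \cite{RWY}. It states that if $X$ has $m'$ independent rows $N(0,\Sigma)$ in dimension at most $n$, where $\Sigma$ is possibly singular and all $\Sigma_{ii}\le1$, then with probability $1-Ce^{-cm'}$,
\begin{equation}\label{eq:rwy}
\norm{Xh}\ge\tfrac14\sqrt{m'}\,\norm{\Sigma^{1/2}h}-9\sqrt{\log n}\,\norm h_1\qquad\text{for all }h.
\end{equation}

Let $\rho=\norm x$ and $\tau=\tau_x$. Since $\dist(x,\hat\beta)\le\rho$, we may assume $\rho>C_1\delta/a$. Since $m\ge k\log n/c_1^2$, all terms $e^{-cm}$ are $O(1/n)$. Put $v=x/\rho$, $\bar y=y/\norm y$ and $s=\norm y/(\tau\sqrt m)\ge a$. By the definition of $\LL(x,y)$,
\[
A=zv^T+\Gamma,\qquad z=(\rho s\sqrt m\,\bar y+g)/\tau,
\]
where $g\sim N(0,I_m)$, and $\Gamma$ is independent of $g$ with independent rows $N(0,I-vv^T)$. We compare $\hat\beta$ with the least squares fit along $v$, namely
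\[
\beta=bv,\qquad b=\ip zy/\norm z^2,\qquad\xi=y-A\beta=y-bz.
\]
The residual $\xi$ is orthogonal to $z$, and $(z,\xi)$ is independent of $\Gamma$.

\paragraph{The vector $z$.}
Let $g_\perp$ be the part of $g$ orthogonal to $\bar y$. With probability $1-O(1/n)$ we have $|\ip g{\bar y}|\le2\sqrt{\log n}$ and $\sqrt m/2\le\norm{g_\perp}\le2\sqrt m$. Also $\rho s\sqrt m\ge C_1\sqrt{\log n}$. So for $C_1\ge4$, the quantity $\tau\ip z{\bar y}$ lies between $\frac12\rho s\sqrt m$ and $\frac32\rho s\sqrt m$. It follows that $b>0$, that $\xi\neq0$, and that
\[
\frac{1+\rho s}{4\tau}\le\frac{\norm z}{\sqrt m}\le\frac{2(1+\rho s)}\tau\le2(1+s),\qquad\tan\angle(z,y)\le\frac4{\rho s}.
\]
Let $r=\min\{1,\norm z/\sqrt m\}$. Using $\tau\le1+\rho$ and $\norm\xi/b=\norm z\tan\angle(z,y)$, we obtain
\begin{equation}\label{eq:three}
r\ge\frac a4,\qquad\rho r\ge\frac{\min\{\rho,1\}}8,\qquad\frac{\norm\xi}{b\,r\sqrt m}\le\frac{8(1+s)}{\rho s}\le\frac{16}{\rho a}.
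\end{equation}

\paragraph{The matrix $\Gamma$.}
Condition on $z$. We have $A^T\xi=\Gamma^T\xi$. By Gaussian tail bounds, with probability $1-O(1/n)$,
\begin{equation}\label{eq:score}
\norm{A^T\xi}_\infty\le\tfrac\lambda2\norm\xi\qquad\text{and}\qquad\norm{\Gamma^Tz}_\infty\le\tfrac\lambda2\norm z.
\end{equation}
Write any $h$ as $tv+h_\perp$ with $h_\perp\perp v$, and define $\nu(h)=r|t|+\norm{h_\perp}$, so that $\norm h\le\nu(h)/r$. By \eqref{eq:score}, the component of $Ah$ along $z$ has length at least $|t|\norm z-2\sqrt{\log n}\norm h_1$. The component orthogonal to $z$ is that of $\Gamma h$. In an orthonormal basis of $z^\perp$, the projected $\Gamma$ has $m-1$ independent rows $N(0,I-vv^T)$. So by \eqref{eq:rwy} this component has length at least $\frac14\sqrt{m-1}\norm{h_\perp}-9\sqrt{\log n}\norm h_1$. Averaging the two bounds gives
\begin{equation}\label{eq:re}
\norm{Ah}\ge\tfrac1{10}\sqrt m\,\nu(h)-\tfrac32\lambda\norm h_1\qquad\text{for all }h.
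\end{equation}

\paragraph{Optimality.}
Now let $h=\hat\beta-\beta$, $\nu=\nu(h)$, $D=\lambda\norm h_1$ and $U=\supp(x)$. Convexity and \eqref{eq:score} give the first inequality below, and optimality of $\hat\beta$ gives the second:
\begin{equation}\label{eq:basic}
-\tfrac\lambda2\norm h_1\le\norm{\xi-Ah}-\norm\xi\le\lambda\big(\norm{h_U}_1-\norm{h_{U^c}}_1\big).
\end{equation}
Hence $\norm h_1\le4\norm{h_U}_1\le7\sqrt k\,\norm h$, and so $D\le28(\delta/r)\sqrt m\,\nu$. As $\delta/r\le4c_1$, a small $c_1$ ensures $D\le\sqrt m\,\nu/100$.

By \eqref{eq:basic}, $\norm{\xi-Ah}\le\norm\xi+D$. Squaring and using \eqref{eq:score} gives $\norm{Ah}^2-D^2\le3\norm\xi D$. By \eqref{eq:re}, the left side is at least $(0.085^2-0.01^2)m\nu^2\ge m\nu^2/150$. Combining this with the bound on $D$ and with \eqref{eq:three},
\[
\nu\le\frac{12600\,\delta\norm\xi}{r\sqrt m}\le\frac{C'b\,\delta}{\rho a},
\]
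where $C'$ does not depend on $c_1$ or $C_1$.

\paragraph{Conclusion.}
We have $\hat\beta=(b+t)v+h_\perp$. Take $C_1\ge16C'$ and $c_1\le1/(16C')$. Then \eqref{eq:three} gives
\[
|t|\le\frac\nu r\le\frac{8C'b\,\delta/a}{\min\{\rho,1\}}\le\frac b2.
\]
Therefore $\dist(x,\hat\beta)=\rho\norm{h_\perp}/\norm{\hat\beta}\le2\rho\nu/b\le2C'\delta/a$. \qed

\section{Remaining proofs for the upper bound}\label{app:other}

\subsection{Proof of Lemma~\ref{lem:spread}}
Let $Z$ be standard normal and $\tau=\tau_{x^*}$. By Lemma~\ref{lem:id}(a),
\[
\Pr[|y_i|\le\alpha\tau/2]\le\alpha^{-1}\Pr[|Z|\le\alpha/2]\le1/\sqrt{2\pi}<0.4.
\]
By Hoeffding's inequality, with probability $1-e^{-cm}$ at least $m/4$ of the $|y_i|$ exceed $\alpha\tau/2$. Then $\norm y\ge\alpha\tau\sqrt m/4$.

A half-line whose closure contains $0$ has survival probability at least $1/2$. For any other half-line, $|y_i|/\tau$ stochastically dominates $|Z|$. In both cases $\Pr[|y_i|\le\tau/4]<0.4$, and the same argument applies. \qed

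\subsection{Proof of Lemma~\ref{lem:select}}
For a unit vector $u$ we have $\norm{\Sigma_x^{1/2}u}^2=(1+\dist(x,u)^2)/\tau_x^2$. Write $B=G\Sigma_x^{1/2}$, and apply \eqref{eq:sv} with $t=\sqrt{2\log(Jn)}$ to the restriction of $G$ to each $\Sigma_x^{1/2}V_j$. With probability at least $1-2/n$, the ratio $\norm{Bu}/(\sqrt m\norm{\Sigma_x^{1/2}u})$ lies in $[1-w,1+w]$ for all unit $u\in\bigcup_jV_j$. The minimizer then satisfies
\[
1+\dist(x,u)^2\le\Big(\frac{1+w}{1-w}\Big)^2\Big(1+\min_j\dist(x,V_j)^2\Big).
\]
For $w\le1/10$ the first factor is at most $1+5w\le2$, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
Let $t=\ip xu$, $\Delta=\dist(x,u)^2\le1$ and $\tau^2=\tau_x^2=1+\Delta+t^2$. Then
\[
Au=by+\sqrt s\,g,\qquad b=t/\tau^2,\quad s=(1+\Delta)/\tau^2,\quad g\sim N(0,I_m).
\]
Define the complex numbers $\zeta=b+\mathrm is$ and $\hat\zeta=\hat b+\mathrm i\hat s$, so that $\hat x=\operatorname{Re}(1/\hat\zeta)\,u$. We have $|\zeta|\ge1/\tau$ and
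\[
\big|t-\operatorname{Re}(1/\zeta)\big|=\Big|t-\frac{t\,\tau^2}{t^2+(1+\Delta)^2}\Big|=\frac{|t|(1+\Delta)}{t^2+(1+\Delta)^2}\,\Delta\le\frac\Delta2.
\]
Since $\hat b\sim N(b,s/\norm y^2)$ and $(m-1)\hat s/s\sim\chi^2_{m-1}$,
\[
\tau^4\,\mathbb E|\hat\zeta-\zeta|^2\le\frac{1+\Delta}{a^2m}+\frac{2(1+\Delta)^2}{m-1}\le\frac{18}{a^2m}.
\]
By Markov's inequality, with probability at least $0.99$ we have $\tau^2|\hat\zeta-\zeta|\le43/(a\sqrt m)\le1/2$. Then $|\hat\zeta|\ge|\zeta|/2$, so $|1/\hat\zeta-1/\zeta|\le2\tau^2|\hat\zeta-\zeta|\le86/(a\sqrt m)$. Finally $\norm{tu-x}=\sqrt\Delta$ and $\Delta\le\sqrt\Delta$, so the triangle inequality gives the claim. \qed

\section{Proof of the statistical lower bound}\label{app:stat}

We prove Theorem~\ref{thm:stat}. Let $\rho=2\eps$ and $\tau^2=1+\rho^2$. The law of $y_i$ is the same for all parameters of norm $\rho$, and $\mathbb Ey_i^2\le4\alpha^2\tau^2$. Indeed, for $\alpha\le1/2$ this follows from $q_\alpha\le2\alpha$, and otherwise from $\mathbb Ey_i^2\le\tau^2$.

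Let $P_x$ be the law of one truncated sample. If $\norm x=\norm{x'}=\rho$, then $\Sigma_x$ and $\Sigma_{x'}$ have the same determinant, and $\Sigma_{x'}^{-1}\preceq\tau^2I$. By Lemma~\ref{lem:id}(a),
\begin{align}
\mathrm{KL}(P_x\Vert P_{x'})&=\frac12\Big(\operatorname{tr}(\Sigma_{x'}^{-1}\Sigma_x)-n+\frac{\mathbb Ey_i^2}{\tau^4}(x-x')^T\Sigma_{x'}^{-1}(x-x')\Big)\notag\\
&\le\frac{\rho^4-\ip x{x'}^2}{2\tau^2}+8\alpha^2\rho^2.\label{eq:kl}
\end{align}

First take $x'=-x$. The first term of \eqref{eq:kl} vanishes, and the estimator distinguishes $x$ from $-x$ with probability at least $2/3$. Pinsker's inequality gives $m\ge c/(\alpha\eps)^2$.

Next, a random $k$-subset of $[n]$ shares at least $k/2$ elements with a fixed one with probability at most $2^k(k/n)^{k/2}\le(16/n)^{k/4}$. A greedy choice therefore gives at least $(n/16)^{k/4}$ such subsets with pairwise intersections smaller than $k/2$. Their indicator vectors, scaled to norm $\rho$, are more than $2\eps$ apart. Fano's inequality and \eqref{eq:kl} give $m(\eps^4+\alpha^2\eps^2)\ge ck\log n$. The two bounds together give $m\ge c\,m_k$. \qed

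\section{The reductions}\label{app:reductions}

\subsection{Proof of Lemma~\ref{lem:gauss}}
We first fill in the diagonal of the adjacency matrix. Let $N'=4N$, and draw fair bits $\omega_1,\dots,\omega_{N'}$. With probability $1-o(1)$ at least $N$ of them equal one. Let $\pi$ be a uniform injection into $\{i:\omega_i=1\}$. Form a symmetric $0/1$ matrix $E$ with diagonal $\omega$ by copying the graph onto $\pi([N])$ and using fresh fair bits for the remaining pairs.

Compare this with an ideal experiment, in which $K'$ is uniform, $E$ equals one on $K'\times K'$, and the other entries with $i\le j$ are independent fair bits. Given $T=\sum_iE_{ii}$, the two experiments agree. In both, the diagonal ones form a uniform $T$-set, the clique is a uniform $\kappa$-subset of it, and the other off-diagonal entries are fair bits. The two laws of $T$ are $\mathrm{Bin}(N',\frac12)$ and $\kappa+\mathrm{Bin}(N'-\kappa,\frac12)$. Shifting $\mathrm{Bin}(N'-\kappa,\frac12)$ by one changes it by $O(N^{-1/2})$ in total variation. So the experiments differ by $O(\kappa/\sqrt N)+o(1)=o(1)$.

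Next we replace bits by Gaussians. Let $\mu_0=1/(5\sqrt{\log N'})$, and let $\phi_0,\phi_1$ be the densities of $N(0,1)$ and $N(\mu_0,1)$. For $i\le j$, draw $F_{ij}$ from $\phi_1$ if $E_{ij}=1$. Otherwise draw it from the density proportional to $(2\phi_0-\phi_1)_+$, by rejection sampling from $\phi_0$. The normalizing constant is $1+\chi$, where
\[
\chi=\int(\phi_1-2\phi_0)_+\le\Pr\Big[N(0,1)>\frac{\log2}{\mu_0}-\frac{\mu_0}2\Big]\le(N')^{-4}.
\]
A fair bit is mapped to a density that is at least $\phi_0/(1+\chi)$ everywhere, and so within total variation $\chi$ of $\phi_0$. The total error over all entries is $o(1)$.

Finally we remove the symmetry. With fresh standard normals $Z_{ij}$, set $Y_{ij}=(F_{ij}+Z_{ij})/\sqrt2$ for $i\le j$ and $Y_{ji}=(F_{ij}-Z_{ij})/\sqrt2$ for $i<j$. In the ideal experiment, given $K'$, these entries are independent Gaussians with unit variance. Their mean is $\mu_0/\sqrt2=\mu/\kappa$ on $K'\times K'$ and zero elsewhere. \qed

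\subsection{Proof of Lemma~\ref{lem:spike}}
Let $t=1-\sqrt{1-2\theta}\le2\theta$ and $R=\mu/t\ge3\sqrt M$. Draw independent $M\times N'$ Gaussian matrices $X$ and $X'$. By \eqref{eq:sv}, $\norm X\le R$ except with probability $2e^{-M/2}$. In that event set
\[
Z=R^{-1}XY+(I-R^{-2}XX^T)^{1/2}X',\qquad B=(X-Z)/\sqrt2.
\]
The second term of $Z$ makes its noise isotropic, as in the dense Bernoulli rotations of \cite{BB}. Indeed $Z=tXvv^T+Z_0$, where given $X$ the columns of $Z_0$ are independent centered Gaussians with covariance $R^{-2}XX^T+(I-R^{-2}XX^T)=I$. So, up to the stated error, $Z_0$ is a Gaussian matrix independent of $X$. Then $B=(X(I-tvv^T)-Z_0)/\sqrt2$ has independent centered Gaussian rows with covariance
\[
\tfrac12\big((I-tvv^T)^2+I\big)=I-(t-t^2/2)vv^T=I-\theta vv^T,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}
Let $y'$ be $-b$ times the first column of $B$, and let $B'$ consist of the other columns. By Lemma~\ref{lem:id}(c), given $y'$ we have $B'\sim\LL(x,y')$. By the same lemma, with probability $1-e^{-cM}$,
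\[
\norm{y'}\ge\frac{b\,\tau_x\sqrt M}{2\tau_{\tilde x}}\ge2\alpha\tau_x\sqrt m.
\]
Independently draw $y_1,\dots,y_m$ from $N(0,\tau_x^2)$ conditioned on $S_{\alpha,\rho}$, by rejection from the uniform law on that interval. Since $q_\alpha\le2\alpha$, in the above event $\norm y\le\norm{y'}$. As $M\ge m+1$, there is a reflection of $\RR^M$ that maps $y'$ to
\[
\big(y,\ \sqrt{\norm{y'}^2-\norm y^2},\ 0,\dots,0\big).
\]
Let $O$ consist of its first $m$ rows, so that $Oy'=y$, and output $(OB',y)$. Given $y$ and $y'$, Lemma~\ref{lem:id}(b) shows that $OB'\sim\LL(x,y)$. By Lemma~\ref{lem:id}(a), this is the law of $m$ truncated samples. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}
Suppose that such an algorithm exists. We construct a distinguisher for Assumption~\ref{as:spca} with $b=\rho/\sqrt k$. Here $\tau_{\tilde x}^2\le3\rho^2$, so Lemma~\ref{lem:embed} applies with $M=\lceil48k^{2-\gamma}\rceil$. Apply that lemma and the algorithm to $\lceil\log k\rceil$ separate batches of $M$ samples, and normalize each nonzero output to a unit vector $u$. Take one more batch and delete its first column to get a matrix $B$. Declare that a spike is present if $\norm{Bu}^2\le7M/8$ for one of the vectors $u$.

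If there is no spike, each $\norm{Bu}^2$ is $\chi_M^2$, and we err with probability $o(1)$. If there is a spike, then with probability $1-o(1)$ some output is within $\rho/2$ of $x$. For that output $\ip xu^2\ge3\rho^2/4$, so the entries of $Bu$ have variance $1-\ip xu^2/\tau_{\tilde x}^2\le3/4$. Again we err with probability $o(1)$. We used $O(k^{2-\gamma}\log k)\le k^{2-\gamma/2}$ samples, which contradicts the assumption. \qed

\section{Sparse recovery with adversarial noise}\label{app:adv}

The decoder sets aside a small set $H$ of columns and leaves them unpenalized. Peeling off badly behaved coordinates was used for Gaussian designs with a few outlying eigenvalues in \cite{KKMR23}, and projecting out known columns is standard in partial sparse recovery \cite{BSV}. What we need to show is that no selection rule can force $H$ to be large.

Write $A^i$ for column $i$ and $A^H$ for the columns in $H$. Let $P_H$ be the projection onto the orthogonal complement of the span of $A^H$.
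\begin{enumerate}
\item Start with $H=\emptyset$. While there are $i,j\notin H$, possibly equal, with
\begin{equation}\label{eq:bad}
\big|\ip{P_HA^i}{P_HA^j}-(m-|H|)\mathbf 1[i=j]\big|>\frac m{10k},
\end{equation}
add $i$ and $j$ to $H$.
\item Minimize $\norm z_1$ over $z\in\RR^{H^c}$ subject to $\norm{P_H(A^{H^c}z-y)}\le\eps$. Let $\hat x_{H^c}$ keep the $k$ largest entries of the solution in absolute value.
\item Choose $\hat x_H$ to minimize $\norm{A\hat x-y}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Let $\ell=\log(e/\alpha)$. The factor in \eqref{eq:selected} is $e^{\ell m}$, and $m\ge\frac C2k^2(\log n+\ell)$.

\emph{The set $H$ is small.} Suppose first that $A$ is a Gaussian matrix. Fix $H$ with $|H|\le m/4$ and fix $i,j\notin H$. Given $A^H$, the left side of \eqref{eq:bad} is the absolute value of a sum of $m-|H|$ independent centered subexponential variables. By Bernstein's inequality, \eqref{eq:bad} has conditional probability at most $2e^{-c_2m/k^2}$.

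Let $T=\lceil4k^2\ell/c_2\rceil$. For large $C$ we have $2T+2k\le m/4$. Fix a sequence of $T$ pairs that the loop might choose. The event \eqref{eq:bad} for a given round depends only on the columns chosen up to that round, so the conditional bounds multiply. There are at most $n^{2T}$ sequences. By \eqref{eq:selected}, for an $\alpha$-selected matrix the loop makes $T$ rounds with probability at most
\[
e^{\ell m}\big(2n^2e^{-c_2m/k^2}\big)^T\le e^{\ell m}e^{-c_2mT/(2k^2)}\le e^{-m}.
\]
From now on assume $|H|\le2T$.

\emph{Prediction error.} Let $\Phi=P_HA^{H^c}/\sqrt{m-|H|}$. When the loop stops, every entry of $\Phi^T\Phi-I$ has absolute value at most $2/(15k)$. Hence $\big|\norm{\Phi h}^2-\norm h^2\big|\le\frac4{15}\norm h^2$ for all $2k$-sparse $h$. Cand\`es \cite{Can} proved that when this constant is below $\sqrt2-1$, constrained $\ell_1$ minimization recovers any $k$-sparse vector to within a constant times the bound on the noise. We have $\norm{P_H(A^{H^c}x^*_{H^c}-y)}\le\eps$, so the solution $z$ of Step 2 satisfies $\norm{z-x^*_{H^c}}=O(\eps/\sqrt m)$. Keeping the $k$ largest entries at most doubles this error. By Step 3 and the upper isometry bound,
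\[
\norm{A\hat x-y}=\norm{P_H(A^{H^c}\hat x_{H^c}-y)}\le\sqrt m\,\norm{\Phi(\hat x_{H^c}-x^*_{H^c})}+\eps=O(\eps).
\]
Therefore $\norm{A(\hat x-x^*)}=O(\eps)$.

\emph{Parameter error.} The vector $\hat x-x^*$ has at most $D=\min\{n,2T+2k\}$ nonzero entries. For an $m\times D$ Gaussian matrix with $2\le D\le m$, the least singular value satisfies
\[
\Pr[\sigma_{\min}\le\sigma]\le\Big(\frac{e\sigma\sqrt m}{m-D+1}\Big)^{m-D+1}
\]
by \cite[Proposition A.3]{HMT}. For $\sigma=e^{-1.1\ell}\sqrt m/(2e)$ this is at most $e^{-1.1\ell(m-D)}$. By \eqref{eq:selected}, some $D$ columns of $A$ have least singular value at most $\sigma$ with probability at most
\[
e^{\ell m}n^De^{-1.1\ell(m-D)}=\exp\big(-0.1\ell m+D(\log n+1.1\ell)\big)\le e^{-m/20}.
\]
The last step uses $D=O(k^2\ell)$ and the lower bound on $m$. Outside this event, $\norm{\hat x-x^*}\le\norm{A(\hat x-x^*)}/\sigma=O(\eps/(\alpha^{1.1}\sqrt m))$. Both exceptional events depend only on $A$, so the guarantee is uniform in $x^*$, $y$ and $\eps$.
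\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
We may assume $\gamma<1$. Take $m=\lfloor k^{2-\gamma/2}\rfloor$ truncated samples with $n=k^2$, $\rho=\norm{x^*}=k$, $\alpha=k^{-1/2}$ and $S=S_{\alpha,\rho}$. The matrix $A$ is $\alpha$-selected, and $m\ge Ck^{2-\gamma}\log(n/\alpha)$ for large $k$. Given $y_i$, the noise $\eta_i$ is Gaussian with mean $y_i/\tau_{x^*}^2\in[-1,1]$ and variance at most $1$. So $\norm\eta\le3\sqrt m$ with probability $1-o(1)$. The improved theorem would then give error $O(k^{0.55})<\rho/2$ in polynomial time, contradicting Theorem~\ref{thm:strong}.
\end{proof}

\end{document}
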